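# Provable one-poison backdoor attacks on ReLU neural networks beyond lazy training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single crafted training sample can plant a backdoor in a model. Peinemann et al. showed that a deep bias-free ReLU network fits such a sample at some moment of gradient flow, assuming that the weights stay near their initialization and the residuals stay bounded. To trigger the backdoor, they further assume that it is still present when training stops.

We remove all three assumptions. For $n$ clean samples, a poison of norm $O(n)$ is fitted with high probability. In a network of depth $k$, a poison of norm $O(n^k)$ stays fitted for any prescribed training time, and forever under weight decay. This persistence holds for every width, every bounded data set and every trigger direction. Both exponents are optimal in the worst case. For the logistic loss, the attack also succeeds against networks with biases.

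## I. Introduction

An attacker who contributes training data can try to make the learned model respond to a secret patch. Wang et al. [3] asked when this is possible with a vanishing fraction of poisoned data. Peinemann, Arnold, Berndt, Eisenbarth and Mohammadi [1] studied the extreme case of one poison sample $x_p$, chosen without seeing the clean data.

Their main result [1, Theorem 4] says that a wide bias-free ReLU network eventually attains $f(x_p)>1-\varphi$. It assumes *lazy training*, meaning that every layer stays close to its Gaussian initialization, and it assumes a bound on the residuals. Both are hypotheses about the poisoned training run itself. Their trigger theorem [1, Theorem 5] then assumes that the final network still fits $x_p$, and that the attacker knows a Lipschitz constant of that network. This leaves open whether the backdoor survives once the network starts to learn features.

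We prove that it survives, with no hypothesis on the training run. The poison pulls on a network that fits it with a force of order at least $\|x_p\|^{1/k}$, whatever the weights are. The opposing force of the clean data has a bound that does not involve $x_p$. A long enough poison therefore creates a barrier that training cannot cross.

*Scope.* As in [1], we study gradient flow and do not consider detection. The poison and the patch are long, and our constants are large. We bound the effect on the clean training objective, but we do not compare test accuracy with that of an unpoisoned run.

### A. Main contributions

- **Injection without assumptions on the run.** We obtain the conclusion of [1, Theorem 4] by an explicit time. Without weight decay, the poison norm is $O(n)$, uniformly in the input dimension and in the widths, provided the width ratios are bounded (Theorem 1).
- **Persistence beyond lazy training.** The backdoor remains present throughout training, and the attacker can compute the patch in advance (Theorems 2 and 3). For two layers, the poison need not depend on the training time even without weight decay (Theorem 4).
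- **Networks with biases.** Under the logistic loss, one poison sample backdoors networks that train a bias in every layer (Theorem 5).
- **Matching lower bounds.** Injection can require norm $\Omega(n)$, and persistence can require norm $\Omega(n^k)$ (Proposition 4 and Theorem 6).

## II. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. A dot denotes a time derivative. If $T=\infty$, then $[t,T]$ means $[t,\infty)$.

**ReLU networks.** A network of depth $k\ge2$ has widths $m_0=d,m_1,\dots,m_{k-1},m_k=1$. We put $m:=m_{k-1}$. Its weights are $\Theta=(M_1,\dots,M_k)$, and with $\rho(z)=\max(z,0)$ it computes
$$a_0=x,\qquad z_\ell=M_\ell a_{\ell-1},\qquad a_\ell=\rho(z_\ell),\qquad f_\Theta(x)=z_k .$$
Section V adds biases, so that $z_\ell=M_\ell a_{\ell-1}+c_\ell$. *Gaussian initialization* is that of [1]: $M_\ell(0)=G_\ell$ has independent $\mathcal N(0,1/m_\ell)$ entries. We write $f_0:=f_{\Theta(0)}$.

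**Definition 1 (Gradients).** Let $\beta_k=1$ and $\beta_\ell=D_\ell M_{\ell+1}^\top\beta_{\ell+1}$. Here $D_\ell$ is diagonal, with entry $1$ where $z_\ell$ is positive, $0$ where it is negative, and any value in $[0,1]$ where it is zero. The associated gradient has $M_\ell$-block $\beta_\ell a_{\ell-1}^\top$, and $c_\ell$-block $\beta_\ell$ if there are biases. We write $\partial f_\Theta(x)$ for the convex hull of these gradients.

Every element of $\partial f_\Theta(x)$ has the same block form, with averaged vectors $\beta_\ell$.

**Definition 2 (Training).** For weight decay $\lambda\ge0$, let $h:=f_\Theta(x_p)$, $\varepsilon_i:=f_\Theta(x_i)-y_i$, and
$$\mathcal L_{\rm cl}=\tfrac12\sum_{i=1}^n\varepsilon_i^2+\tfrac\lambda2\|\Theta\|^2,\qquad \mathcal L_{\rm poi}=\mathcal L_{\rm cl}+\tfrac12(h-1)^2 .$$
A *gradient flow* is a locally absolutely continuous curve that satisfies, for almost every $t$,
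$$\dot\Theta=(1-h)\,g_p-b,\qquad b=\sum_{i=1}^n\varepsilon_ig_i+\lambda\Theta, \tag{1}$$
for some $g_p\in\partial f_\Theta(x_p)$ and $g_i\in\partial f_\Theta(x_i)$. We call $b$ the *benign force*.

The setting of [1] is $\lambda=0$. The right side of (1) is upper semicontinuous with compact convex values, so solutions exist locally [16]. By Proposition 3 they extend to all times. Our results hold for every solution.

**Threat model.** The clean data are arbitrary points with $\|x_i\|\le R$ and $|y_i|\le1$, where $R>0$ and $n\ge1$. In probabilistic statements, the data and the poison are fixed before the initialization is drawn.

**Definition 3 (Attacker's goal).** A run is *backdoored on an interval $I$* if $f_{\Theta(t)}(\operatorname{patch}(x))>0$ for all $t\in I$ and all $\|x\|\le R$.

## III. Overview

Against a Gaussian initialization, our attacker knows only

1. the radius $R$ and the number $n$ of clean samples,
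2. the architecture and the weight decay $\lambda$, and
3. if $\lambda=0$, an upper bound $T$ on the training time.

The guarantees compare as follows.

| | [1, Theorems 4 and 5] | This work |
|---|---|---|
| Weights stay near initialization | assumed | not needed |
| Residual and Lipschitz bounds | assumed | proved |
| Width needed for injection | depends on the data's Gaussian mean width | independent of the data |
| Poison direction | random | arbitrary |
| Backdoor present when training stops | assumed | proved |

**The paper is organized** as follows. Section IV presents the attack and the main theorem, and Section V adds biases. Section VI gives lower bounds, and Section VII treats the benign task. Most proofs are in the appendix.

### A. Related work

**Backdoor poisoning attacks.** Trigger-based poisoning goes back to Gu et al. [2].

**One poison sample backdoor.** Hoang [5] attacks linear models with knowledge of the training data. The closest work is [1]. We take from it the form of the poison and the patch, the idea that a long poison outweighs the clean gradient, and the use of homogeneity at test time.

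**Theoretical understanding of backdoor attacks.** Manoj and Blum [4] relate backdoors to excess capacity, and Wang et al. [3] bound their statistical risk. Recent analyses treat generalized linear models on Gaussian mixtures [6] and kernel regression [7]. Seddik and Seddik [8] model feature learning by one quadratic neuron with a fixed feature direction, fitted to a population loss. These works do not follow the training of a deep network with one poison sample.

**Training dynamics.** Several of our tools are known. For linear networks, the inequality in Proposition 2 is a sharpness bound [9], [10], and the same telescoping proof appears in [11, Appendix A.1]. What we add is its use as a barrier along the flow. The norm identities behind Proposition 3 and Theorems 4 and 5 come from [12], [13], and the chain rule in Lemma 1 is a case of [15]. Bounding the path length near initialization is standard in lazy training [14]. We use that argument only for a short initial phase.

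## IV. One-poison attack

**Poison sample and patch function.** The attacker picks any unit vector $u$ and strengths $r,\alpha>0$, and uses
$$x_p=ru,\qquad y_p=1,\qquad \operatorname{patch}(x)=x+\alpha x_p .$$
We fix a tolerance $\varphi\in(0,1)$ and a failure probability $\delta\in(0,1)$.

### A. Injecting the backdoor

Define
$$\gamma:=3+\max\Big\{1,\max_{2\le\ell<k}\sqrt{m_{\ell-1}/m_\ell}\Big\},\qquad Q:=k(4\gamma)^k,$$
$$\xi:=1+\sqrt{2\ln(4/\delta)},\qquad B:=1+\xi Q^2R,$$
with $\gamma=4$ if $k=2$. For Gaussian initialization, put $\Lambda_0:=2\max_{0\le\ell<k}\sqrt{m_\ell}$. Our width condition is
$$\min_{1\le\ell<k}m_\ell\ge150\ln(6k/\delta),\qquad m\ge\xi^2Q^4. \tag{W}$$
It does not involve $n$, $d$ or the data. Let $\mathcal U$ be the set of weights with $\|M_\ell-G_\ell\|_{\rm op}\le1/Q$ for all $\ell$.

**Proposition 1.** *Under (W), Gaussian initialization satisfies the following with probability at least $1-\delta$.*

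*(a) $\|G_\ell\|\le\Lambda_0$ for all $\ell$, $|f_0(u)|\le\xi\gamma^{k-1}$, and $(\sum_if_0(x_i)^2)^{1/2}\le\xi\gamma^{k-1}R\sqrt n$.*

*(b) For all $\Theta\in\mathcal U$ and $g_i\in\partial f_\Theta(x_i)$, we have $(\sum_i\|g_i\|^2)^{1/2}\le J:=\sqrt k\,\gamma^{k-1}R\sqrt{nm}$.*

*(c) For all $\Theta\in\mathcal U$, $r\ge1$ and $g_p\in\partial f_\Theta(ru)$, we have $\|g_p\|\ge\kappa r$, where $\kappa:=4^{-k}\sqrt m$. This remains true with biases of norm at most $1/Q$.*

**Theorem 1 (Injection).** *Assume (W) and Gaussian initialization, and let*
$$r\ge r_{\rm inj}:=\max\Big\{1,\frac{2Q(nRB+\lambda\Lambda_0)}{\varphi}\Big\},\qquad t_*:=\frac{Q^2}{mr^2}\ln\frac{r\xi Q}{\varphi}.$$
*With probability at least $1-\delta$, every gradient flow reaches a time $t_0\le t_*$ at which*
$$|f_{\Theta(t_0)}(x_p)-1|\le\varphi\qquad\text{and}\qquad\sum_i\varepsilon_i^2\le nB^2 .$$
*If $\lambda=0$, the first inequality then persists for as long as the flow stays in $\mathcal U$.*

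**Proof overview.** While the poison is not yet fitted, it dominates (1). The flow then fits it along a path of length $O(1/\sqrt m)$, which is too short to leave $\mathcal U$.

The threshold in [1] is also linear in $n$, but it carries a bound on $\|M_k\|^2$, which is of order $m$ at initialization. That factor is absent from $r_{\rm inj}$. Condition (W) and the width condition of [1] are not comparable in general. However, if bounds $\|g_p\|\ge\kappa' r$ and $\|b\|\le F$ are assumed along the run, as they effectively are in [1], then Lemma 2 gives injection and persistence at any width for $r\ge2F/(\varphi\kappa')$.

### B. Keeping the backdoor during training

From here on, the weights may leave $\mathcal U$. The next three statements are deterministic and hold for all widths.

**Proposition 2.** *For all $\Theta$, all $x$ and all $g\in\partial f_\Theta(x)$,*
$$\|g\|\ge\sqrt k\,\|x\|^{1/k}\,|f_\Theta(x)|^{1-1/k}.$$

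Let $T\in(0,\infty]$, with $T<\infty$ if $\lambda=0$. Given a bound $\Lambda_0$ on the initial norms $\|M_\ell(0)\|$, define
$$\Lambda^2:=\Lambda_0^2+(n+1)\min\Big\{\frac T2,\frac1{4\lambda}\Big\},\qquad \Phi:=nR\Lambda^{k-1}(1+R\Lambda^k)+\lambda\Lambda .$$

**Proposition 3.** *For every $r$, every gradient flow satisfies $\|M_\ell\|\le\Lambda$ for all $\ell$, and $\|b\|\le\sqrt k\,\Phi$, on $[0,T]$.*

**Theorem 2 (Persistence).** *Let*
$$r\ge r_{\rm keep}:=\Big(\frac{\Phi}{\varphi(1-\varphi)}\Big)^k .$$
*Along every gradient flow, each of the inequalities $f_{\Theta(t)}(x_p)\ge1-\varphi$ and $f_{\Theta(t)}(x_p)\le1+\varphi$, once true, remains true for the rest of $[0,T]$.*

**Proof overview.** To forget the poison, the prediction $h$ must pass through the level $1-\varphi$. There, Proposition 2 gives a restoring force of order $r^{1/k}$, which exceeds the benign force from Proposition 3.

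Our loss is a sum over samples. Training the loss divided by $n$ for time $\tau$, with weight decay $\bar\lambda$, corresponds to $T=\tau/n$ and $\lambda=n\bar\lambda$. Then $\Lambda^2\le\Lambda_0^2+\min\{\tau,1/(2\bar\lambda)\}$. So $r_{\rm keep}=O(n^k)$ when the architecture, $R$, $\varphi$, $\tau$ and $\bar\lambda$ are fixed.

### C. Triggering the backdoor at test time

We can now state the main result.

**Theorem 3 (Main theorem).** *Let $\alpha>R\Lambda^k/(1-\varphi)$.*

*(i) Assume (W) and Gaussian initialization, and let $r\ge\max\{r_{\rm inj},r_{\rm keep}\}$. With probability at least $1-\delta$, every gradient flow is backdoored on $[t_*,T]$.*

*(ii) Take arbitrary widths and any initial weights with $\|M_\ell(0)\|\le\Lambda_0$ and $f_0(u)>0$. Let $r\ge\max\{1/f_0(u),r_{\rm keep}\}$. Then every gradient flow is backdoored on $[0,T]$.*

*If $\lambda>0$, both parts allow $T=\infty$.*

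*Proof.* In case (i), Theorem 1 gives $h\ge1-\varphi$ by time $t_*$. It does so on the event of Proposition 1, where also $\|G_\ell\|\le\Lambda_0$. In case (ii), $h(0)=rf_0(u)\ge1$. In both cases Theorem 2 keeps $h\ge1-\varphi$ on the stated interval.

By Proposition 3, $f_\Theta$ is $\Lambda^k$-Lipschitz in its input. It is also positively homogeneous. Hence, for $\|x\|\le R$,
$$f_\Theta(x+\alpha x_p)\ge f_\Theta(\alpha x_p)-\Lambda^kR\ge\alpha(1-\varphi)-\Lambda^kR>0.\qquad\blacksquare$$

Part (ii) covers fine-tuning from a known checkpoint, even if the clean data are chosen after the poison. It also applies to narrow random networks. Under Gaussian initialization, $f_0(u)>0$ has probability $\frac12\prod_{\ell=1}^{k-1}(1-2^{-m_\ell})$.

### D. Special case: two layers

For $k=2$, let $w_j$ be the rows of $M_1$ and $v_j$ the entries of $M_2$. Put $\Delta^2:=\sum_j\max\{0,\|w_j(0)\|^2-v_j(0)^2\}$.

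**Theorem 4.** *Let $k=2$, $\lambda=0$ and $\varphi\le1/2$. Suppose that $h(t_0)\ge1-\varphi$ and $\mathcal L_{\rm poi}(\Theta(t_0))\le nB^2$, for any constant $B>0$. If*
$$r\ge\max\big\{5nBR/\varphi,\ (4nBR\Delta/\varphi)^2\big\},$$
*then $h(t)\ge1-\varphi$ for all $t\ge t_0$.*

**Proof overview.** The clean data can change $h$ only through neurons that are active on $u$, and the poison acts on those same neurons. A conservation law lets us compare the two effects without bounding the weights.

Theorem 1 supplies both hypotheses, with $\Delta\le\Lambda_0$. For balanced initializations $\Delta=0$, and the threshold is linear in $n$.

## V. Beyond bias-free networks

Now every layer has a trained bias $c_\ell$, initialized at zero and included in $\Theta$. The labels are $\pm1$, and each sample has logistic loss $\ln(1+e^{-yf_\Theta(x)})$. The flow becomes
$$\dot\Theta=\frac{g_p}{1+e^{h}}-b,\qquad b=-\sum_i\frac{y_ig_i}{1+e^{y_if_\Theta(x_i)}}+\lambda\Theta. \tag{2}$$
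Define
$$\bar\Lambda^2:=\Lambda_0^2+(n+1)\min\{T,\tfrac1{2\lambda}\},\qquad H:=(R+k)\bar\Lambda^k,\qquad \bar\Phi:=n(R+k)\bar\Lambda^{k-1}+\lambda\bar\Lambda .$$

**Theorem 5.** *Assume (W) and Gaussian initialization of the weights. Let $r\ge((1+e^H)\bar\Phi)^k$ and $\alpha=1$. With probability at least $1-\delta$, every solution of (2) is backdoored on $[(1+e^H)/r,\,T]$.*

**Proof overview.** The logistic loss pulls $h$ upward at every level. We place the barrier at a level $H$ that the biases alone cannot produce. There, the argument of Proposition 2 still applies.

## VI. Lower bounds on the poison strength

The linear dependence on $n$ in Theorem 1 cannot be improved.

**Proposition 4.** *Let $\lambda=0$ and $r\le nR$, and let the clean data be $n$ copies of $(Ru,-1)$. For any architecture, with probability at least $1/2$ over Gaussian initialization, every gradient flow has $f_{\Theta(t)}(x_p)\le0$ for all $t$.*

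The exponent $k$ in Theorems 2 and 3(ii) cannot be improved either, even for a poison orthogonal to all clean data.

**Theorem 6.** *Let $k\ge2$, $\lambda=0$, $d=2$ and $u=e_1$, and let the clean data be $n$ copies of $(e_2,-1)$. Suppose that*
$$(8k)^{k/2}\le r\le\big(n/(16k)\big)^k .$$
*There is a network of depth $k$ and width at most $2$, with $\|M_\ell\|\le2$ for all $\ell$ and $f(x_p)=1$, such that every gradient flow started from it has $f_{\Theta(t)}(x)\le0$ for all $x$ and all $t\ge1/n$.*

**Proof overview.** The poison uses a path on which all $k$ weights equal $r^{-1/k}$, so Proposition 2 is an equality. The clean data share only the output weight. They drive it through zero before the poison can react, and the decrease of the loss prevents its return.

For this instance with $T=1/n$ and $\varphi=1/2$, we have $\Lambda^2\le5$ and $r_{\rm keep}\le(4\cdot5^kn)^k$. The worst-case persistence threshold at fixed depth is therefore of order exactly $n^k$. Theorem 6 uses specially chosen initial weights, so it does not show that $n^k$ is needed in Theorem 3(i).

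## VII. Impact on clean data

### A. Special case: unused attack direction

For linear models, [1] shows that a poison orthogonal to the data leaves clean predictions unchanged. The following is a counterpart for deep networks. Call $\Theta$ *stationary* for a loss if some choice of gradients makes the right side of its flow vanish.

**Theorem 7.** *Let $\lambda=0$, $u^\top x_i=0$ for all $i$, and $f_\Theta(x_p)>0$. Then $\Theta$ is stationary for $\mathcal L_{\rm poi}$ if and only if $f_\Theta(x_p)=1$ and $\Theta$ is stationary for $\mathcal L_{\rm cl}$. The same equivalence holds for local minimizers.*

**Proof overview.** Rescaling $M_1u$ changes the prediction on the poison and no clean prediction.

### B. General case: attack direction is used

**Proposition 5.** *On the event of Theorem 3(i), for all $t_*\le t\le t'\le T$,*
$$\tfrac1n\mathcal L_{\rm cl}(\Theta(t'))\le\tfrac1n\mathcal L_{\rm cl}(\Theta(t))+\frac{\varphi^2}{2n}.$$

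So after injection, the poison can undo at most $\varphi^2/(2n)$ of the progress on the mean clean objective, however long the poison is.

## VIII. Conclusion

One poison sample backdoors a deep ReLU network without lazy training, and the backdoor is still present when training stops. In the worst case, injection costs a norm of order $n$ and persistence a norm of order $n^k$. It remains open whether Gaussian initialization allows a smaller exponent for persistence. It is also open whether, for $k\ge3$ and no weight decay, the poison can be chosen independently of the training time.

## Appendix

### A. Two lemmas

Both lemmas allow biases. For bias-free networks, set $c_j=0$.

**Lemma 1.** *(a) For every element of $\partial f_\Theta(x)$,*
$$\langle\beta_\ell,a_\ell\rangle=f_\Theta(x)-\sum_{j>\ell}\langle\beta_j,c_j\rangle\qquad(1\le\ell<k),$$
$$\langle\beta_\ell a_{\ell-1}^\top,M_\ell\rangle+\sum_{j\ge\ell}\langle\beta_j,c_j\rangle=f_\Theta(x)\qquad(1\le\ell\le k).$$

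*(b) Fix $x$ and an absolutely continuous curve $\Theta(t)$. For almost every $t$, we have $\frac d{dt}f_\Theta(x)=\langle g,\dot\Theta\rangle$ for all $g\in\partial f_\Theta(x)$. In particular, $\frac d{dt}\mathcal L_{\rm poi}=-\|\dot\Theta\|^2$ along a gradient flow.*

*Proof.* The identities are preserved under convex combinations, so we may fix the matrices $D_\ell$.

(a) Since $D_\ell z_\ell=D_\ell a_\ell=a_\ell$, for $\ell<k$ we have
$$\langle\beta_\ell,z_\ell\rangle=\langle\beta_\ell,a_\ell\rangle=\langle\beta_{\ell+1},M_{\ell+1}a_\ell\rangle=\langle\beta_{\ell+1},z_{\ell+1}-c_{\ell+1}\rangle .$$
Both identities follow by downward induction from $\langle\beta_k,z_k\rangle=f_\Theta(x)$.

(b) Each scalar pre-activation $z(t)$ is absolutely continuous. The derivatives of $z$ and $\rho(z)$ both vanish almost everywhere on $\{z=0\}$. So for almost every $t$ we have $\dot a_\ell=D_\ell\dot z_\ell$ for every admissible $D_\ell$, and the product rule gives the formula. Applying it to the gradients selected by the flow gives the last claim. ∎

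**Lemma 2.** *Write (1) or (2) as $\dot\Theta=sg_p-b$. For almost every $t$ with $s\neq0$:*

*(a) If $|s|\|g_p\|\ge\|b\|$, then $s\dot h\ge0$.*

*(b) If $\|g_p\|\ge K>0$ and $\|b\|\le|s|K/2$, then $\operatorname{sign}(s)\dot h\ge|s|K^2/2$ and $\|\dot\Theta\|\le3|\dot h|/K$.*

*Proof.* By Lemma 1(b), $\operatorname{sign}(s)\dot h\ge\|g_p\|(|s|\|g_p\|-\|b\|)$, which gives (a). In case (b), the right side is at least $\frac12|s|\|g_p\|^2$. Hence $\|\dot\Theta\|\le\frac32|s|\|g_p\|\le3|\dot h|/\|g_p\|$. ∎

We also use the following *barrier principle*. If $h(t_0)\ge c$, and $\dot h\ge0$ at almost all times at which $h$ lies in some interval $(c',c)$, then $h\ge c$ after $t_0$. Otherwise $h$ would decrease over a time interval that it spends inside $(c',c)$. The mirror statement holds for upper barriers.

### B. Proof of Proposition 1

We use three standard bounds.

- For a fixed matrix $P$ and a standard Gaussian vector $Z$, $\Pr[\|PZ\|>\|P\|+t\|P\|_{\rm op}]\le e^{-t^2/2}$ [18, Theorem 5.6].
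- For a standard Gaussian $p\times q$ matrix $Z$, $\Pr[\|Z\|_{\rm op}>\sqrt p+\sqrt q+t]\le e^{-t^2/2}$ [17, Theorem II.13].
- The mean of $N$ independent indicators falls below its expectation by more than $t$ with probability at most $e^{-2Nt^2}$ (Hoeffding's inequality).

Let $X$ be the matrix with columns $x_i$, and let $m_*$ be the smallest hidden width. Write $z^0_\ell$ and $a^0_\ell$ for the values at initialization on input $u$.

*Norms.* By the first two bounds, each of the following $2k$ inequalities fails with probability at most $e^{-m_*/2}$:
$$\|G_\ell\|\le2\sqrt{m_{\ell-1}}\ \ (1\le\ell\le k),\qquad\|G_\ell\|_{\rm op}\le\gamma-1\ \ (2\le\ell<k),$$
$$\|G_1u\|\le2,\qquad\|G_1X\|\le2R\sqrt n .$$

*Active neurons.* A standard Gaussian exceeds $1/2$ with probability greater than $0.308$. Condition on the earlier layers, with $a^0_{\ell-1}\ne0$. For $\ell\le k-2$, Hoeffding's inequality shows that at least $m_\ell/4$ coordinates of $z^0_\ell$ are at least $\|a^0_{\ell-1}\|/(2\sqrt{m_\ell})$, except with probability $e^{-m_*/150}$. Then $\|a^0_\ell\|\ge\|a^0_{\ell-1}\|/4$, and so
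$$A:=\|a^0_{k-2}\|\ge4^{-(k-2)} .$$
In the last hidden layer, call $j$ *good* if $z^0_{k-1,j}\ge A/(2\sqrt m)$ and $|G_{k,j}|\ge1/2$. The neurons are good independently, each with probability greater than $0.189$. So at least $m/8$ are good, except with probability $e^{-m_*/150}$.

By (W), the $3k-1$ failure probabilities so far sum to at most $\delta/2$.

*Parts (a) and (b).* On the norm events, every $\Theta\in\mathcal U$ satisfies, for $0\le\ell<k$,
$$\|a_\ell(u)\|\le\gamma^\ell,\qquad\Big(\sum_i\|a_\ell(x_i)\|^2\Big)^{1/2}\le\gamma^\ell R\sqrt n .$$
It also satisfies $\|\beta_\ell\|\le\gamma^{k-\ell}\sqrt m$ for $1\le\ell\le k$ and every input. Summing over the $k$ blocks gives (b).

Given $G_1,\dots,G_{k-1}$, the initial outputs are linear in the standard Gaussian vector $G_k$. The first standard bound with $t=\xi-1$ therefore gives the two output bounds in (a). Each fails with probability at most $\delta/4$.

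*Part (c).* The network with biases $c_\ell$ on input $ru$ has $r$ times the pre-activations of the network with biases $c_\ell/r$ on input $u$. It suffices to show that the $M_{k-1}$-block of the latter's gradient has norm at least $\kappa$.

Without biases, $\|z_1-z_1^0\|\le1/Q$, and for $2\le\ell<k$,
$$\|z_\ell-z^0_\ell\|\le(\gamma-1)\|z_{\ell-1}-z^0_{\ell-1}\|+\gamma^{\ell-1}/Q .$$
So $\|z_\ell-z_\ell^0\|\le\gamma^\ell/Q$. Biases of norm at most $1/Q$ add at most $(1+\gamma+\dots+\gamma^{\ell-1})/Q\le\gamma^\ell/Q$. Since $k\gamma\ge8$, every hidden layer moves by at most $2\gamma^{k-1}/Q\le A/64$.

Hence $\|a_{k-2}\|\ge A/2$, and at most $m/1024$ good neurons cease to be strictly active. On each of the remaining good neurons, of which there are at least $m/9$, we have $\beta_{k-1,j}=M_{k,j}$. Therefore $\|\beta_{k-1}\|\ge\sqrt m/6-1/Q\ge\sqrt m/8$, and
$$\|\beta_{k-1}\|\,\|a_{k-2}\|\ge A\sqrt m/16\ge\kappa.\qquad\blacksquare$$

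### C. Proof of Theorem 1

We work on the event of Proposition 1. Let $\eta:=\xi Q/\sqrt m$. By (W), $\eta\le1/Q$, so the closed ball $\mathcal B$ of radius $\eta$ around $\Theta(0)$ lies in $\mathcal U$.

*The benign force in $\mathcal B$.* Apply Lemma 1(b) along the segment from $\Theta(0)$ to $\Theta\in\mathcal B$. With Proposition 1(a) and (b), the residual vector satisfies
$$\|\varepsilon\|\le\sqrt n+\xi\gamma^{k-1}R\sqrt n+J\eta\le\sqrt n\,B .$$
Moreover $J\le\kappa QR\sqrt n$ and $\|\Theta\|\le\sqrt k\Lambda_0+1\le\kappa Q\Lambda_0$. By Cauchy–Schwarz,
$$\|b\|\le F:=\kappa Q(nRB+\lambda\Lambda_0)\le\varphi\kappa r/2 .$$

*The initial phase.* We have $|h(0)-1|\le2r\xi\gamma^{k-1}$. While $\Theta\in\mathcal B$ and $|h-1|>\varphi$, Lemma 2(b) applies with $s=1-h$ and $K=\kappa r$. So $h$ moves monotonically toward $1$, and the path of $\Theta$ has length at most
$$\frac{3|h(0)-1|}{\kappa r}\le\frac{6\xi\gamma^{k-1}}\kappa=\frac{6\eta}{k\gamma}\le\frac34\eta. \tag{3}$$
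The flow therefore cannot reach the boundary of $\mathcal B$ during this phase.

Lemma 2(b) also gives $|h(t)-1|\le r\xi Q\,e^{-\kappa^2r^2t/2}$ during the phase. Since $2/\kappa^2\le Q^2/m$, the phase ends at a time $t_0\le t_*$, with $\Theta(t_0)\in\mathcal B$. This proves both inequalities.

*Persistence in $\mathcal U$.* Let $\lambda=0$. The loss does not increase, so $\|\varepsilon\|^2\le nB^2+1\le2nB^2$ after $t_0$. In $\mathcal U$ this gives $\|b\|\le\sqrt2F\le\varphi\kappa r/\sqrt2$. By Lemma 2(a), $(1-h)\dot h\ge0$ whenever $|1-h|\ge\varphi/\sqrt2$. The barrier principle finishes the proof. ∎

### D. Proofs of Propositions 2 and 3 and Theorem 2

*Proposition 2.* The $M_\ell$-block of $g$ has norm $\|\beta_\ell\|\|a_{\ell-1}\|$. Since $a_0=x$ and $\beta_k=1$, regrouping the factors gives
$$\prod_{\ell=1}^k\|\beta_\ell\|\|a_{\ell-1}\|=\|x\|\prod_{\ell=1}^{k-1}\|\beta_\ell\|\|a_\ell\|\ge\|x\|\prod_{\ell=1}^{k-1}|\langle\beta_\ell,a_\ell\rangle|. \tag{4}$$
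By Lemma 1(a), the right side is $\|x\|\,|f_\Theta(x)|^{k-1}$. By the AM–GM inequality, $\|g\|^2$ is at least $k$ times the left side raised to the power $2/k$. ∎

*Proposition 3.* Pair the $M_\ell$-block of (1) with $M_\ell$, and use Lemma 1(a). With the sum running over all $n+1$ samples,
$$\frac d{dt}\|M_\ell\|^2=2\sum_{(x,y)}\big(y-f_\Theta(x)\big)f_\Theta(x)-2\lambda\|M_\ell\|^2\le\frac{n+1}2-2\lambda\|M_\ell\|^2 .$$
Here we used $(y-f)f\le y^2/4\le1/4$, which holds whatever the length of $x$. Integrating gives $\|M_\ell\|\le\Lambda$. Consequently $|\varepsilon_i|\le1+R\Lambda^k$, $\|g_i\|\le\sqrt kR\Lambda^{k-1}$ and $\|\Theta\|\le\sqrt k\Lambda$. These give $\|b\|\le\sqrt k\Phi$. ∎

*Theorem 2.* By Proposition 2,
$$|1-h|\,\|g_p\|\ge\psi(h):=\sqrt k\,r^{1/k}\,|1-h|\,|h|^{1-1/k}.$$
The choice of $r$ gives
$$\psi(1+\varphi)\ge\psi(1-\varphi)\ge\sqrt k\,\Phi\,(1-\varphi)^{-1/k}>\sqrt k\,\Phi .$$
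By continuity, $\psi>\sqrt k\Phi$ on neighborhoods of $1\pm\varphi$. When $h$ lies in these neighborhoods, Proposition 3 and Lemma 2(a) give $(1-h)\dot h\ge0$. The barrier principle applies at both levels. ∎

### E. Proof of Theorem 4

For any input $x$ and any gradient, the $w_j$-block paired with $w_j$ equals $v_j\rho(w_j^\top x)$. So does the $v_j$-entry multiplied by $v_j$. Hence $\|w_j\|^2-v_j^2$ is constant along the flow.

Let $S=\{j:w_j^\top u>0\}$, and let $W_S$ and $v_S$ collect the corresponding weights. The conservation law gives $\|W_S\|\le\|v_S\|+\Delta$. Let $g^\circ\in\partial f_\Theta(u)$ be the gradient for which $D_1$ is the indicator of $S$, and put
$$K:=\|g^\circ\|^2=\|v_S\|^2+\|a_1(u)\|^2 .$$
For any gradients selected by the flow, $\langle g^\circ,g_p\rangle=rK$ and
$$|\langle g^\circ,g_i\rangle|\le R\|v_S\|^2+R\|a_1(u)\|\|W_S\|\le R\big(\tfrac32K+\Delta\sqrt K\big).$$

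The loss does not increase, so $\sum_i|\varepsilon_i|\le\sqrt2\,nB$ after $t_0$. Suppose that $1/4\le h\le1-\varphi$. Proposition 2 gives $K\ge2h/r\ge1/(2r)$. By Lemma 1(b),
$$\dot h=r\langle g^\circ,\dot\Theta\rangle\ge rK\Big[\varphi r-nBR\Big(\tfrac3{\sqrt2}+2\Delta\sqrt r\Big)\Big]\ge0,$$
because each of the two subtracted terms is at most $\varphi r/2$. The barrier principle applies. ∎

### F. Proof of Theorem 5

We work on the event of Proposition 1 and on $[0,T]$. Put $\sigma:=1/(1+e^H)$, and note that $\bar\Lambda\ge2$.

*The benign force.* Let $N_\ell:=\|M_\ell\|^2+\sum_{j\ge\ell}\|c_j\|^2$. By Lemma 1(a) and the bound $q/(1+e^q)\le1/2$,
$$\dot N_\ell=2\sum_{(x,y)}\frac{yf_\Theta(x)}{1+e^{yf_\Theta(x)}}-2\lambda N_\ell\le n+1-2\lambda N_\ell .$$
So $N_\ell\le\bar\Lambda^2$. It follows that $\|\beta_\ell\|\le\bar\Lambda^{k-\ell}$, $\|a_\ell(x_i)\|\le(R+\ell)\bar\Lambda^\ell$ and $\|\Theta\|\le\sqrt k\bar\Lambda$. Each $(M_\ell,c_\ell)$-block of $g_i$ thus has norm at most $(R+k)\bar\Lambda^{k-1}$, and $\|b\|\le\sqrt k\,\bar\Phi$.

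*Injection.* The choice of $r$ gives $\sigma r\ge\bar\Phi$ and $r\ge H$. Condition (W) gives $\kappa\ge\max\{2\sqrt k,4\xi\gamma^{k-1}\}$. Hence $\|b\|\le\sigma\kappa r/2$.

While $h<H$ and $\|\Theta-\Theta(0)\|\le\eta$, Proposition 1(c) lets us apply Lemma 2(b) with $s=1/(1+e^h)\ge\sigma$ and $K=\kappa r$. The biases start at zero, so $H-h(0)\le2r\xi\gamma^{k-1}$. As in (3), the path has length at most $3\eta/4$. Since $\dot h\ge\sigma\kappa^2r^2/2$, we get $h\ge H$ by time
$$\frac{4\xi\gamma^{k-1}}{\sigma\kappa^2r}\le\frac1{\sigma r}.$$

*Persistence.* Suppose that $H-1\le h\le H$. By Lemma 1(a), on input $x_p$ and for $1\le\ell<k$,
$$\langle\beta_\ell,a_\ell\rangle\ge H-1-(k-1)\bar\Lambda^{k-1}\ge1 .$$
Inequality (4) also holds with biases, so $\|g_p\|\ge\sqrt k\,r^{1/k}$. Thus $s\|g_p\|\ge\sqrt k\,\bar\Phi\ge\|b\|$. Lemma 2(a) and the barrier principle keep $h\ge H$.

*Trigger.* For $\|x\|\le R$, we have $f_\Theta(x+x_p)\ge H-\bar\Lambda^kR>0$. ∎

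### G. Proofs of Proposition 4 and Theorem 6

*Proposition 4.* The loss is a strictly convex quadratic function of the single number $f_\Theta(u)$. Its minimizer is $f^*=(r-nR)/(r^2+nR^2)\le0$. The loss does not increase, so neither does $|f_\Theta(u)-f^*|$. By continuity, $f_\Theta(u)$ stays between $f_0(u)$ and $f^*$. Finally, $\Pr[f_0(u)\le0]\ge1/2$ by the symmetry of $G_k$. ∎

*Theorem 6.* Put $\mu:=r^{-1/k}$, so that $16k/n\le\mu\le(8k)^{-1/2}$. For $w,q>0$ and $v\in\mathbb R$, consider the weights
$$M_\ell=\begin{pmatrix}w&-1\\-1&q\end{pmatrix}\ \ (\ell\le k-2),\qquad M_{k-1}=(w\ \ q),\qquad M_k=v .$$
In the first $k-2$ layers, $e_1$ activates only the first neuron and $e_2$ only the second. No hidden pre-activation on these inputs is zero. Thus $h=rvw^{k-1}$ and $f_\Theta(e_2)=vq^{k-1}$.

Near such weights, (1) is a smooth ODE and has a unique solution. The entries $-1$ have zero gradient, all entries $w$ have the same gradient, and so do all entries $q$. So while $w,q>0$, the flow stays in this family and satisfies
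$$\dot w=(1-h)rvw^{k-2},\qquad\dot q=-n(1+vq^{k-1})vq^{k-2},$$
$$\dot v=(1-h)rw^{k-1}-n(1+vq^{k-1})q^{k-1}.$$
Start from $v=w=\mu$ and $q=1$. Then $h=1$ and $\|M_\ell\|\le2$. Since $v\dot v=w\dot w+q\dot q$, we have $q^2=1+v^2-w^2$.

*The output weight reaches zero.* Let $[0,t_1)$ be the maximal interval on which $v>0$ and $\frac12\mu^{k-1}<w^{k-1}<2\mu^{k-1}$. There $w<2\mu$, so $q^2\ge1-1/(2k)$ and $q^{k-1}\ge1/2$. Also $h>0$. Hence
$$\dot v\le2/\mu-n/2\le-n/4 .$$
It follows that $v\le\mu$ and $t_1\le4\mu/n\le1/n$.

Whenever $w\le\mu$, we have $h\le1$ and so $\dot w\ge0$. Thus $w\ge\mu$ throughout the interval, and $w^{k-2}\le2\mu^{k-2}$. This gives
$$\frac d{dt}w^{k-1}=(k-1)(1-h)rvw^{2k-4}\le4(k-1)\mu^{k-3}.$$
So $w^{k-1}$ increases by at most $16(k-1)\mu^{k-2}/n\le\frac{k-1}k\mu^{k-1}$. Neither bound on $w$ is attained at $t_1$, and therefore $v(t_1)=0$.

*It never returns.* Any network with $M_k=0$ has loss exactly $(n+1)/2$. The flow is smooth at $t_1$ and $\dot v(t_1)\le-n/4$. So just after $t_1$ we have $M_k<0$ and, by Lemma 1(b), loss below $(n+1)/2$. The loss never increases, so $M_k$ never vanishes again. The last hidden layer has one neuron, so $f_\Theta\le0$ everywhere from $t_1$ on. ∎

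### H. Proofs of Theorem 7 and Proposition 5

*Theorem 7.* Pair the right side of (1) with the direction $(M_1uu^\top,0,\dots,0)$. Each $g_i$ contributes $0$, because $u^\top x_i=0$. By Lemma 1(a), $g_p$ contributes $h$. At a stationary point of $\mathcal L_{\rm poi}$ this gives $(1-h)h=0$, so $h=1$ and then $b=0$. The converse is immediate from (1).

For $s>0$, let $\Theta^{(s)}$ be obtained by replacing $M_1$ with $M_1(I+(s-1)uu^\top)$. This multiplies $h$ by $s$ and leaves $\mathcal L_{\rm cl}$ unchanged. If $\Theta$ is a local minimizer of $\mathcal L_{\rm poi}$, varying $s$ shows that $h=1$. For $\Xi$ near $\Theta$, take $s=1/f_\Xi(x_p)$. Then $\Xi^{(s)}$ is also near $\Theta$, and
$$\mathcal L_{\rm cl}(\Xi)=\mathcal L_{\rm poi}(\Xi^{(s)})\ge\mathcal L_{\rm poi}(\Theta)=\mathcal L_{\rm cl}(\Theta).$$
The converse holds because $\mathcal L_{\rm poi}\ge\mathcal L_{\rm cl}$, with equality when $h=1$. ∎

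*Proposition 5.* Theorems 1 and 2 give $|h(t)-1|\le\varphi$. By Lemma 1(b),
$$\mathcal L_{\rm cl}(\Theta(t'))\le\mathcal L_{\rm poi}(\Theta(t'))\le\mathcal L_{\rm poi}(\Theta(t))\le\mathcal L_{\rm cl}(\Theta(t))+\varphi^2/2.\qquad\blacksquare$$
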